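# Which Belief Networks Can Be Sparsely Reordered and Fused?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper answers an approximate form of a question raised by the work of Matzkevich and Abramson: *Which belief networks (BN's) have a sparse I-map relative to every target ordering, and which have a sparse consensus with every other sparse network?* We consider BN's of bounded in-degree on $n$ discrete variables with $q$ values each, and we permit a Kullback–Leibler loss of $\varepsilon n\log q$. The loss is taken in the worst case over $q$ and over the numbers in the network. A class of structures can be reordered with bounded in-degree, for every ordering and every $\varepsilon>0$, if and only if its members can be cut into bounded blocks with arbitrarily small total boundary per node. It can be fused in this sense with every network of bounded in-degree if and only if it is hyperfinite. The first characterization also holds for each individual network, up to polynomial changes in the parameters. For planar networks of in-degree four, the worst-case number of parents required is $\Theta(1/\varepsilon^2)$. The main step shows that every DAG that resists cutting can compute an error-correcting code.

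## 1 INTRODUCTION AND MOTIVATION

Matzkevich and Abramson [12] studied the minimal *I*-map of a BN relative to a target ordering because they wanted to combine the networks of several experts. Once the networks conform to one ordering, their union is a consensus structure. The difficulty is that a change of ordering can turn a linear number of arcs into a quadratic number. A dense consensus can be neither elicited nor stored.

Later work has clarified the computations involved. Peña [13] corrected the reordering methods of [12], and proved that minimizing the number of parameters of a consensus is *NP*-hard. Puerta et al. [14] gave a heuristic for selecting the ordering. Because exact fusion is often dense, recent methods give up exactness and prune arcs, either before or after fusing [16, 17]. The influence of the ordering is also studied for autoregressive models [3]. These methods do not tell us when a sparse and accurate answer exists. Two questions therefore remain:

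- Which structures admit a sparse, nearly lossless network relative to *every* target ordering?
- If the ordering may be chosen, which structures admit a sparse, nearly lossless consensus with *every* other sparse network?

We answer both for classes of DAG's of bounded in-degree. "Nearly lossless" means a loss of an arbitrarily small fraction of the $n\log q$ bits that describe a case, for every number of states $q$ and every choice of conditional probabilities.

The answer to the first question is that the nodes must admit a partition into bounded blocks that together have few outside parents (Theorem 3). The answer to the second is that deleting a small fraction of the nodes must leave bounded components (Theorem 4). The latter property is known as *fragmentability* [5] or *hyperfiniteness* [6]. Both properties depend only on the graph, and both allow unbounded treewidth. They coincide when out-degrees are bounded, but not in general. We know of no earlier necessary and sufficient condition for either question.

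That these conditions suffice is elementary, and follows the familiar use of separators for approximation [11]. The contribution is that they are *necessary*. One might hope that a clever choice of parents, made with full knowledge of the distribution, would succeed where cutting fails. We show that in the worst case it cannot. Whenever cutting fails, the DAG carries a distribution in which small sets of certain variables are independent, although those variables are jointly very redundant.

The construction borrows graph-based codes from Tanner [15], and uses the standard device of peeling off small sets until an expanding core remains. The closest technical precedents concern the graphs that can support good codes: the geometric bounds of Bravyi, Poulin and Terhal [4], and their extensions and converses by Baspin [2]. A BN adds three obstacles. Information travels only along the given arcs, a node shows the same value to all of its children, and a node placed early in the ordering reveals everything that it carries.

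## 2 ILLUSTRATIONS

First, consider the example of [12], in which an event $c$ is the only parent of all other nodes. If $c$ is ordered last, the minimal *I*-map is complete. Suppose, instead, that we divide the nodes into blocks of size $K$ and draw arcs only within blocks. Each block loses at most the information that it shared with the others through $c$. The total loss is at most $(n/K)\log q$ bits, whatever the ordering. Here the quadratic number of arcs conveys little.

Second, take a graph with $m$ vertices, $e$ edges, and no cycle of length at most $d$. Place an independent fair bit at each vertex. For each edge, add a child that holds the sum modulo 2 of the bits at its ends. Now order the edge variables first. Any $d$ of them form a forest, and so are independent. A network with fewer than $d$ parents per node must therefore spend $e$ bits on them, although their joint entropy is at most $m$. For a cubic graph, the loss is at least $n/5$ bits. Here no sparse network comes close.

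Third, repeat the last construction with graphs whose girth and average degree both tend to infinity. The loss under the bad ordering approaches $n$ bits. Yet the vertex variables are now a vanishing fraction of all nodes, and deleting them isolates the rest. If we control the ordering, we can put them first at negligible cost to any other expert. Reordering and fusion thus have different answers.

## 3 PRELIMINARIES

All DAG's have a node set $V$ of size $n$, and the input DAG $D$ has in-degree at most $\Delta\ge1$. A distribution is *$q$-ary* if every variable takes values in a set of size $q\ge2$. It is *on $D$* if it factorizes according to $D$. Entropy is written $h$, and logarithms are to base 2.

For a distribution $P$ and a DAG $H$, let $L(P,H)$ be the least Kullback–Leibler divergence from $P$ to a distribution on $H$. Suppose that $H$ is consistent with an ordering in which the predecessors of $v$ are $\mathrm{Pre}(v)$. The standard projection formula [10] is

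$$L(P,H)=\sum_{v\in V}\big[h(v\mid \mathrm{Pa}_H(v))-h(v\mid \mathrm{Pre}(v))\big]. \tag{1}$$

Each term is nonnegative, and adding arcs to $H$ cannot increase $L$.

**Definition 1:** *$H$ is an $\varepsilon$-I-map of $D$ if $L(P,H)\le\varepsilon n\log q$ for every $q$ and every $q$-ary $P$ on $D$.*

An ordinary *I*-map is a $0$-*I*-map. Like the ordinary notion, this one refers only to the two structures.

The *boundary* $\partial B$ of a set $B\subseteq V$ consists of the nodes outside $B$ that have a child in $B$.

**Definition 2:** *Let $b_K(D)$ be the minimum of $\frac1n\sum_B|\partial B|$ over all partitions of $V$ into blocks $B$ of at most $K$ nodes. Let $f_K(D)$ be the least fraction of nodes whose deletion leaves connected components of at most $K$ nodes, with arc directions ignored. A class $\mathcal D$ is* **divisible** *if $\sup_{D\in\mathcal D}b_K(D)\to0$ as $K\to\infty$. It is* **hyperfinite** *if $\sup_{D\in\mathcal D}f_K(D)\to0$.*

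Deleting all boundary nodes shows that $f_K\le b_K$. Conversely, if every node meets at most $J$ arcs, then $b_K\le Jf_K$: take the components and the individual deleted nodes as blocks.

Our lower bounds all have the form of the second illustration.

**Definition 3:** *A $q$-ary distribution is a $(d,\lambda)$-**trap** on $U\subseteq V$ if any $d$ or fewer variables of $U$ are mutually independent, and*

$$\sum_{v\in U}h(v)-h(U)\ge\lambda n\log q.$$

**Claim 1:** *Let $P$ be a $(d,\lambda)$-trap on $U$, and let $H$ be consistent with an ordering of which $U$ is an initial segment. If $j$ nodes have at least $d$ parents in $H$, then $L(P,H)\ge(\lambda n-j)\log q$. In particular, $j$ may be replaced by the number of arcs of $H$ divided by $d$.*

**Proof:** Keep only the terms of (1) with $v\in U$. Their second parts sum to $h(U)$. The parents of such a node lie in $U$, so its first part equals $h(v)$ if it has fewer than $d$ parents. Otherwise its first part is at least $h(v)-\log q$. ∎

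Traps will come from the usual random parity-check argument. Consider a finite set of *checks*, each incident with a set of *symbols*. For a set $S$ of checks, let $N(S)$ be the set of symbols incident with some member of $S$. Give each symbol $s$ an independent uniform vector $Z_s\in\mathbb F_2^z$.

**Claim 2:** *Suppose that each check shares symbols with at most $G\ge1$ others, and that $2^\gamma\ge32G$. Let $y_T$ be positive integers such that*

$$z|N(S)|\ge\sum_{T\in S}(y_T+\gamma) \tag{2}$$

*for every set $S$ of at most $d$ checks. Then there are $y_T\times z$ matrices $A_{T,s}$ over $\mathbb F_2$ for which any $d$ or fewer of the vectors*

$$Y_T=\sum_{s\in N(T)}A_{T,s}Z_s$$

*are independent and uniform.*

**Proof:** Choose all entries independently and uniformly. Let $E_S$ be the event that $\sum_{T\in S}u_T^{\top}Y_T$ vanishes identically for some vectors $u_T$, all nonzero. We must avoid $E_S$ for every nonempty $S$ of size at most $d$. Call two checks adjacent if they share a symbol. A vanishing sum also vanishes on each connected component of $S$, so it suffices to consider connected sets.

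For fixed $u_T$, the coefficient vectors of the symbols in $N(S)$ are independent and uniform. Summing over the choices of $u_T$ and applying (2) gives $\Pr(E_S)\le2^{-\gamma|S|}$.

We use the local lemma [1]. It states that all events can be avoided if there are $x_S\in[0,1)$ with $\Pr(E_S)\le x_S\prod(1-x_{S'})$, the product being over neighbors in a dependency graph. Here $E_S$ is independent of the collection of events on sets disjoint from $S$. Put $x_S=(8eG)^{-|S|}$. At most $(eG)^i$ connected sets of size $i$ contain a given check, so the numbers $x_S$ for the sets containing that check sum to at most $1/7$. The product is therefore at least $(6/7)^{|S|}$. Since $1/(32G)\le(6/7)/(8eG)$, the lemma applies. ∎

## 4 DERIVING SPARSE DAG'S

A partition supplies a network for every target ordering at once.

**Theorem 1:** *For every $D$, every $K$, and every ordering $\alpha$, there is a $b_K(D)$-I-map of $D$ that is consistent with $\alpha$ and has in-degree less than $K$.*

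**Proof:** Take an optimal partition, and let $H$ join every two nodes of a block in the direction prescribed by $\alpha$. Given a $q$-ary $P$ on $D$, put

$$P_B(x_B)=q^{-|\partial B|}\sum_{x_{\partial B}}\ \prod_{v\in B}P(x_v\mid x_{\mathrm{Pa}_D(v)}).$$

For each fixed $x_{\partial B}$, the product is a distribution of $x_B$. Hence $P_B$ is a distribution, and $P'=\prod_BP_B$ is on $H$. Keeping one term from each sum shows that $P'(x)\ge q^{-\sum_B|\partial B|}P(x)$ for every $x$. The divergence from $P$ to $P'$ is thus at most $\sum_B|\partial B|\log q$. ∎

Note that the new tables are computed within the blocks, without global inference.

We next give a method that either finds a good partition or shows that no form of reordering can be much better. Fix $\varepsilon\in(0,1]$, write $a=\Delta+1$, and set

$$M=\lceil8a^2/\varepsilon\rceil,\qquad t=\lceil8M/\varepsilon\rceil,\qquad w=at,$$

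$$\eta=\frac{\varepsilon}{8},\qquad \delta=\frac{\varepsilon}{16aw},\qquad \lambda=\frac{\varepsilon^5}{10^6a^6}.$$

Then $w\le81a^3/\varepsilon^2$. None of these constants depends on $n$ or on the parent bound $d$ used below.

Some preliminary work on $D$ is required. A node is a *hub* if it has at least $M$ children. There are at most $\Delta n/M$ hubs. The other nodes are grouped into small trees whose arcs point toward a root.

### CONSTRUCTING THE TREES

1. Each non-hub that has a non-hub child selects one such child. The remaining non-hubs are *natural roots*.
2. **do for each** non-hub $v$, in topological order
   Let $\mathrm{size}(v)$ be 1 plus the sizes of the non-roots that selected $v$.
   If $\mathrm{size}(v)\ge t$ and $v$ is not a natural root, cancel its selection and make it a *forced root*.
   **enddo**
3. Return the trees formed by the selected arcs, and the set $R$ of all roots.

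Non-roots have size less than $t$, so each tree has at most $1+\Delta(t-1)\le w$ nodes. A tree with a forced root has at least $t$ nodes, so there are at most $n/t$ forced roots.

The main method takes a positive integer $d$ and a set $U$. This set must contain no hub, and must satisfy $|U\triangle R|\le\delta n$. For reordering we simply take $U=R$; the extra freedom is needed in Section 6. For a set $S$ of trees, $|S|$ is the number of trees and $\|S\|$ is their total number of nodes.

### METHOD DIVIDE

1. Call a tree *spoiled* if it contains a node of $U\triangle R$. Call the hubs and the nodes of spoiled trees *loose*. Make each loose node a block.
2. Call the nodes outside $R\cup U$ *symbols*. A symbol $s$ is *incident* with a tree if the tree contains $s$ or a child of $s$.
3. Initialize $\Gamma$ to the set of unspoiled trees.
4. **do while** there is a nonempty $S\subseteq\Gamma$, with $|S|\le d$, such that at most $\eta\|S\|$ symbols are incident with both $S$ and $\Gamma\setminus S$
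   Make the nodes of $S$ a block, and remove $S$ from $\Gamma$.
   **enddo**
5. Make each tree remaining in $\Gamma$ a block.

Exhaustive search implements the method in time $n^{O(d)}$. Every block has at most $wd$ nodes.

**Theorem 2:** *Either **METHOD DIVIDE** returns a partition with $\sum_B|\partial B|<\varepsilon n$, or some distribution on $D$ is a $(d,\lambda)$-trap on $U$. The number of states $q$ of this distribution is bounded in terms of $\varepsilon$, $\Delta$, and the maximum out-degree of $D$. For fixed $\varepsilon$ and $\Delta$, it is at most polynomial in $n$.*

The proof is given in Section 5. It yields the answer to our first question.

**Theorem 3:**

*(a) Let $D$ have in-degree at most $\Delta$, and let $0<\varepsilon\le1$. Suppose that $b_K(D)\ge\varepsilon$ for some $K\ge81(\Delta+1)^3d/\varepsilon^2$. Then there are an ordering $\alpha$, a number $q$, and a $q$-ary $P$ on $D$ such that every $H$ consistent with $\alpha$, and of in-degree less than $d$, satisfies*

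$$L(P,H)\ge\frac{\varepsilon^5}{10^6(\Delta+1)^6}\,n\log q.$$

*(b) For a class $\mathcal D$ of bounded in-degree, the following are equivalent:*

1. *$\mathcal D$ is divisible.*
2. *For every $\varepsilon>0$ there is a $d_0$ such that every $D\in\mathcal D$ has, relative to every ordering, an $\varepsilon$-I-map of in-degree at most $d_0$.*
3. *For every $\varepsilon>0$ there is a $d_0$ with the following property. For every $D\in\mathcal D$, every ordering, every $q$, and every $q$-ary $P$ on $D$, some DAG $H$ consistent with the ordering has at most $d_0n$ arcs and satisfies $L(P,H)\le\varepsilon n\log q$.*

**Proof:** For (a), apply Theorem 2 with $U=R$. Its first outcome is impossible, because $K\ge wd$. Order $R$ first and apply Claim 1.

In (b), Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose that 3 holds and 1 fails. There is then an $\varepsilon\in(0,1]$ such that, for every $K$, some member has $b_K\ge\varepsilon$. Let $d_0$ be the bound that 3 supplies for loss $\lambda/3$. Choose $d\ge3d_0/\lambda$ and a member with $b_{wd}\ge\varepsilon$. As in (a), order $R$ first. By Claim 1, every consistent DAG with at most $d_0n$ arcs loses at least $(2\lambda/3)n\log q$ bits, a contradiction. ∎

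Condition 3 allows the arcs to depend on the numbers, and bounds only the average number of parents. The theorem says that neither freedom enlarges the family of reorderable classes. If out-degrees are also bounded, a class that is not divisible fails condition 3 for one fixed number of states.

## 5 PROOF OF CORRECTNESS

We prove Theorem 2 in three steps. If the partition is expensive, the final set $\Gamma$ is large. Small subsets of $\Gamma$ see more than their share of symbols. This surplus supports a code that $D$ can compute.

From now on, $\Gamma$ denotes the set left at the end of the method. We repeatedly use the fact that a tree $T$ is incident with at most $a|T|$ symbols.

**Claim 3:** *The partition satisfies $\sum_B|\partial B|\le\varepsilon n/2+a\|\Gamma\|$.*

**Proof:** We count pairs $(x,B)$ with $x\in\partial B$. Call $B$ a *tree block* if it was formed in step 4 or 5. Let $\ell$ be the number of loose nodes, so that $\ell\le(\Delta/M+w\delta)n$.

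The blocks consisting of a loose node contribute at most $\Delta\ell$ pairs.

Next, let $B$ be a tree block and let $x\in R\cup U$. The node $x$ cannot be a natural root, since all children of a natural root are hubs. It is therefore a forced root or a member of $U\setminus R$. In either case it has fewer than $M$ children. These pairs number at most $M(1/t+\delta)n$.

Finally, let $B$ be a tree block and let $x$ be a symbol. Write $k_x$ for the number of tree blocks incident with $x$. If $x$ is not loose, one of these blocks contains $x$ and does not count. These pairs thus number at most

$$\ell+\sum_x\max(k_x-1,0).$$

List the tree blocks in order of formation, and charge $x$ to every incident block except the last. A block formed in step 4 from a set $S$ receives at most $\eta\|S\|$ charges, since each charged symbol is also incident with a tree that remained at that time. A block $T$ formed in step 5 receives at most $a|T|$ charges. The sum over $x$ is therefore at most $\eta n+a\|\Gamma\|$.

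Altogether,

$$\sum_B|\partial B|\le\Big(\frac{a\Delta}{M}+aw\delta+\frac Mt+M\delta+\eta\Big)n+a\|\Gamma\|.$$

The five terms in parentheses are at most $\varepsilon/8$, $\varepsilon/16$, $\varepsilon/8$, $\varepsilon/16$, and $\varepsilon/8$, respectively. ∎

Regard the trees of $\Gamma$ as checks. For $s\in N(\Gamma)$, let $m_s$ be the number of these trees incident with $s$. Divide each symbol equally among its trees, so that $T$ receives the *share*

$$\rho_T=\sum_{s\in N(T)}\frac1{m_s}.$$

The shares sum to $|N(\Gamma)|$. Put $\sigma=\eta^2/(6a)=\varepsilon^2/(384a)$.

**Claim 4:** *Every $S\subseteq\Gamma$ with $|S|\le d$ satisfies $|N(S)|\ge\sum_{T\in S}\rho_T+\sigma\|S\|$.*

**Proof:** Assume that $S$ is nonempty, and let $j_s$ be the number of its trees incident with $s$. Then

$$|N(S)|-\sum_{T\in S}\rho_T=\sum_{s\in N(S)}\Big(1-\frac{j_s}{m_s}\Big),$$

and every term on the right is nonnegative. Because step 4 has halted, more than $\eta\|S\|$ symbols have $1\le j_s<m_s$. Because $\sum_sj_s\le a\|S\|$, at most $\eta\|S\|/2$ symbols have $j_s\ge2a/\eta$. At least $\eta\|S\|/2$ terms therefore satisfy

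$$1-\frac{j_s}{m_s}\ge\frac1{j_s+1}\ge\frac{\eta}{3a}.$$

Their sum is at least $\sigma\|S\|$. ∎

**Proof of Theorem 2:** Suppose that $\sum_B|\partial B|\ge\varepsilon n$. By Claim 3, $\|\Gamma\|\ge\varepsilon n/(2a)$.

*The code.* Let $\Delta^+$ be the maximum out-degree of $D$. A tree shares symbols with at most $G=aw(\Delta^++1)$ other trees. Set

$$\gamma=\lceil\log(32G)\rceil,\qquad z=\Big\lceil\frac{2(\gamma+1)}{\sigma}\Big\rceil,\qquad y_T=\Big\lceil z\rho_T+\frac{z\sigma|T|}{2}\Big\rceil.$$

For $|S|\le d$, Claim 4 gives

$$z|N(S)|-\sum_{T\in S}y_T\ \ge\ \frac{z\sigma\|S\|}{2}-|S|\ \ge\ \gamma|S|.$$

Claim 2 now supplies vectors $Y_T$, any $d$ of which are independent and uniform. All of them together are functions of $z|N(\Gamma)|$ random bits. Hence

$$\sum_{T\in\Gamma}h(Y_T)-h\big((Y_T)_{T\in\Gamma}\big)\ \ge\ \sum_{T\in\Gamma}y_T-z|N(\Gamma)|\ \ge\ \frac{z\sigma\|\Gamma\|}{2}\ \ge\ \frac{z\sigma\varepsilon n}{4a}. \tag{3}$$

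*Computing the code in $D$.* For each $T\in\Gamma$ and $s\in N(T)$, assign the term $A_{T,s}Z_s$ to one node of $T$ that is either $s$ or a child of $s$. For $v\in T$, define $W_v$ recursively as the sum of the terms assigned to $v$ and the vectors $W_u$ for the arcs $u\to v$ of $T$. At the root of $T$, this sum is $Y_T$.

The variable at a node $v$ has up to two parts. It contains $Z_v$ if $v$ is a symbol, and it contains $W_v$ if $v$ lies in a tree of $\Gamma$. If neither applies, it is constant. Each variable is a function of its parents in $D$ and its own independent randomness. The resulting distribution is therefore on $D$.

*What $U$ reveals.* No node of $U$ is a symbol. Each tree of $\Gamma$ is unspoiled, and so meets $U$ exactly in its root. The variables in $U$ are thus the vectors $Y_T$ and some constants. Any $d$ of them are independent, and (3) bounds their redundancy.

*The number of states.* A variable has at most

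$$z+\max_Ty_T\ \le\ z+azw+zw/2+1\ \le\ 3azw$$

bits. Take $q=2^{3azw}$. This has the dependence asserted in the theorem, because $z=O(\log(\Delta^++2))$ for fixed $\varepsilon$ and $\Delta$. Dividing the bound in (3) by $n\log q$ gives

$$\frac{\sigma\varepsilon}{12a^2w}\ \ge\ \frac{\varepsilon^5}{384\cdot12\cdot81\,a^6}\ \ge\ \lambda.$$

The distribution is a $(d,\lambda)$-trap on $U$. ∎

For particular classes, Claim 2 can be applied directly to obtain sharp rates. Call a DAG *planar* if its underlying undirected graph is planar. The exponent below is the one familiar from codes in the plane [2, 4].

**Corollary 1:** *Every planar DAG of in-degree at most $\Delta$ has, relative to every ordering, an $\varepsilon$-I-map of in-degree $O(\Delta^2/\varepsilon^2)$. For $\Delta=4$, in-degree $\Omega(1/\varepsilon^2)$ is necessary in the worst case as $\varepsilon\to0$, even if the arcs may depend on the distribution.*

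**Proof:** Frederickson [8] showed that, for $2\le K\le n$, the edges of a planar graph can be divided into $O(n/K)$ regions. Each region has at most $K$ vertices, of which $O(\sqrt K)$ are shared with other regions. Make the unshared vertices of each region a block, and make all other vertices singleton blocks. This gives $b_K=O(\Delta/\sqrt K)$, and Theorem 1 applies.

For the lower bound, put a sink at each point of an $m\times m$ square in $\mathbb Z^2$, where $m\ge4\sqrt d$. Put a source on each of the $2m(m+1)$ lattice edges that meet the square, with arcs to the sinks at its ends. This DAG is planar, has in-degree four, and has $n\le4m^2$ nodes.

Treat the sinks as checks and the sources as symbols. At least $4\sqrt{|S|}$ lattice edges leave a finite set $S\subset\mathbb Z^2$. Hence $|N(S)|\ge(2+2/\sqrt d)|S|$ whenever $|S|\le d$. Claim 2 applies with

$$G=4,\qquad\gamma=7,\qquad z=\lceil8\sqrt d\rceil,\qquad y_T=\lceil(2+1/\sqrt d)z\rceil.$$

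The redundancy of the sinks is at least $z(m^2/\sqrt d-2m)\ge zm^2/(2\sqrt d)$. With $q=2^{4z}$, this is a $(d,1/(32\sqrt d))$-trap on the sinks. Order them first and apply Claim 1. ∎

## 6 DERIVING CONSENSUS STRUCTURES

In fusion the ordering is ours to choose, so one bad ordering proves nothing. We show, however, that a second sparse network can force the choice, up to a small number of exceptions. The tolerance built into Theorem 2 absorbs these exceptions.

**Claim 5:** *For every $\theta\in(0,1)$ there is an $r$ such that the following holds for every $d$ and all sufficiently large $n$. For each $R\subseteq V$ there is a DAG $D'$, of in-degree at most $r$, such that every ordering has an initial segment $U$ with one of two properties:*

1. *$|U\triangle R|\le2\theta n$; or*
2. *some distribution on $D'$ is a $(d,\theta/8)$-trap on $U$.*

**Proof:** If $|R|\le\theta n$, the empty segment has property 1. Assume that $|R|>\theta n$, and put $c=\lceil8/\theta\rceil$. Each node outside $R$ draws $r$ parents independently and uniformly from $R$. A repeated draw gives only one arc of $D'$, but we count it as a cycle of length two.

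Choose $r$ so large that $r$ independent trials, each with success probability at least $\theta$, yield fewer than $c+2$ successes with probability at most $2^{-12/\theta}$. For large $n$, the draws can be fixed so that:

- (i) For every $F\subseteq R$ with $|F|>\theta n$, all but at most $\theta n/4$ nodes outside $R$ have at least $c+2$ draws in $F$.
- (ii) At most $\theta n/4$ nodes outside $R$ lie on undirected cycles of length at most $2d$.

Indeed, a union bound over $F$ and over the set of exceptional nodes shows that (i) fails with probability at most $4^n(2^{-12/\theta})^{\theta n/4}=2^{-n}$. The expected number of cycles of length $2i$ is at most $(nr^2/|R|)^i\le(r^2/\theta)^i$. This does not depend on $n$, so (ii) fails with probability tending to zero.

Given an ordering, let $U$ be its longest initial segment with $|U\setminus R|\le\theta n$. Put $F=R\setminus U$. If $|F|\le\theta n$, property 1 holds.

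Otherwise $U\ne V$, and maximality gives $|U\setminus R|>\theta n-1$. Discard from $U\setminus R$ the exceptions in (i) and (ii). For $n\ge4/\theta$, at least $\theta n/4$ nodes remain. Treat them as checks, each incident with its parents in $F$.

A set $S$ of at most $d$ checks forms a forest together with $N(S)$. This forest has at least $(c+2)|S|$ edges, so $|N(S)|\ge(c+1)|S|$. Claim 2 applies with $G=n$, $z=\gamma=\lceil\log(32n)\rceil$, and $y_T=cz$.

Let the nodes of $F$ hold their symbols, let the checks hold their vectors $Y_T$, and let all other nodes be constant. This distribution is on $D'$, and we may take $q=2^{cz}$. Any $d$ variables of $U$ are independent, and their total redundancy is at least

$$cz\cdot\frac{\theta n}{4}-zn\ \ge\ \frac{\theta}{8}\,n\log q.$$

Property 2 follows. ∎

In the next theorem, members of a class may be relabeled arbitrarily, since different experts may give the same variable different roles.

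**Theorem 4:** *For a class $\mathcal D$ of bounded in-degree, the following are equivalent:*

1. *$\mathcal D$ is hyperfinite.*
2. *For all $\varepsilon>0$, $k$, and $r$, there is a $d_0$ with the following property. Any $k$ members of $\mathcal D$ on the same nodes, together with any one further DAG of in-degree at most $r$ on those nodes, have a common $\varepsilon$-I-map of in-degree at most $d_0$.*
3. *For all $\varepsilon>0$ and $r$, there is a $d_0$ with the following property. Any member of $\mathcal D$ and any DAG of in-degree at most $r$ on the same nodes have a common $\varepsilon$-I-map with at most $d_0n$ arcs.*

**Proof:** $1\Rightarrow2$. Let $D_1,\dots,D_k\in\mathcal D$, and let $D'$ be the further DAG. Choose $K$ so that $f_K\le\varepsilon/k$ throughout $\mathcal D$. Let $X$ be the union of the $k$ deletion sets, so that $|X|\le\varepsilon n$. Order $X$ first, and order the other nodes topologically for $D'$.

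Construct $H$ as follows. Nodes of $X$ have no parents. A node $v\notin X$ receives its parents in $D'$. For each $i$, it also receives the earlier members of its component $B$ in $D_i-X$, and the boundary of $B$ in $D_i$. This boundary lies in $X$. All arcs therefore respect the ordering, and the in-degree is at most $r+k(\Delta+1)K$.

Let $P$ be a $q$-ary distribution on any one of the inputs. Replace the table of each node of $X$ by the uniform distribution, and call the result $P'$. Then $P'\ge q^{-|X|}P$ pointwise. If the input is $D'$, then $P'$ is clearly on $H$. If the input is $D_i$, the product of the tables of a component $B$ is a conditional distribution of $B$ given $\partial B$. It can be expanded by the chain rule in our ordering, so $P'$ is again on $H$. Thus $L(P,H)\le\varepsilon n\log q$.

$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Suppose that $\mathcal D$ is not hyperfinite. There is then an $\varepsilon\in(0,1]$ such that, for every $K$, some member has $f_K\ge2\varepsilon$. Take the constants $M,w,\delta,\lambda$ of Section 4 for this $\varepsilon$. Take $r$ from Claim 5 with $\theta=\delta/2$, and put $\lambda'=\min(\lambda,\delta/16)$. Let $d_0$ be the bound that condition 3 supplies for loss $\lambda'/3$ and in-degree $r$. Fix $d\ge3d_0/\lambda'$.

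Choose a large $K\ge wd$ and a member $D$ with $f_K(D)\ge2\varepsilon$. Necessarily $n>K$, so we may assume that $n$ is large enough for Claim 5. Delete all arcs leaving hubs, and call the result $D_0$. It has no hubs. Since $D$ has at most $\Delta n/M\le\varepsilon n$ hubs,

$$b_K(D_0)\ \ge\ f_K(D_0)\ \ge\ f_K(D)-\varepsilon\ \ge\ \varepsilon.$$

Construct the trees of $D_0$, with root set $R$, and let $D'$ be the DAG that Claim 5 provides for $R$. By condition 3, $D$ and $D'$ have a common $(\lambda'/3)$-*I*-map $H$ with at most $d_0n$ arcs. Apply Claim 5 to a topological ordering of $H$, obtaining an initial segment $U$.

If $|U\triangle R|\le\delta n$, Theorem 2 gives a $(d,\lambda)$-trap on $U$. This distribution is on $D_0$, and hence on $D$. Otherwise, some distribution on $D'$ is a $(d,\delta/16)$-trap on $U$. In both cases Claim 1 gives a loss of at least

$$(\lambda'-d_0/d)\,n\log q\ \ge\ (2\lambda'/3)\,n\log q.$$

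This contradicts the choice of $H$. ∎

Quantifying over all sparse partners matters. Networks that merely have to be fused with others of their own class can be easier. Consider the networks of the second illustration, built from cubic graphs of growing girth. They have bounded degree and, by Theorem 1, are not divisible. They are therefore not hyperfinite. Nevertheless, any $k$ of them on the same nodes have an exact common *I*-map with $O(kn)$ arcs.

To see this, order the nodes by independent uniform times in $[0,1]$, and condition on the time $p$ of a node $v$. Consider paths in the cubic graph that start at $v$, or at an end of $v$, whose edges precede $v$ and whose subsequent vertices follow $v$. By *d*-separation [9], each parent of $v$ in the minimal *I*-map lies within bounded distance of the end of such a path, possibly of length zero. There are $O(2^i)$ candidate paths of length $i$, and each qualifies with probability at most $(p(1-p))^i\le4^{-i}$. The expected number of parents is thus bounded. Taking the union of the $k$ minimal *I*-maps proves the assertion.

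## 7 SUMMARY

We have characterized the sparse structures that survive the two operations considered in [12]. Both characterizations concern bounded in-degree and an arbitrarily small loss per variable, relative to $\log q$, in the worst case over discrete distributions:

- Sparse reordering is possible for every target ordering exactly when the class is divisible.
- Sparse fusion is possible with every sparse partner exactly when the class is hyperfinite.

The proofs also give a general principle:

- Cutting a network into small blocks is the best worst-case method of reordering it, up to polynomial changes in the parameters. Where cutting fails, the network can hide a code from every small set of parents.

Three questions remain open here. We do not know whether the exponent 5 in Theorem 3 can be lowered to 1. We do not know whether the characterizations persist when all variables must be binary. Finally, the example at the end of Section 6 shows that fusion *within* a class obeys a different law. Its behavior under random orderings suggests a connection with percolation [7].
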